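\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Lipschitzian Stability of Expected Solution Sets of Degenerate Constraint and Variational Systems via Noise Transversality}
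\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The available pointwise coderivative Leibniz rules for expected-integral multifunctions require Lipschitzian integrands. This excludes solution maps whose branches fold and jump. We show that noise can replace this requirement. Consider a parametric system with smooth data, a semialgebraic (or definable) constraint set, and nonempty, locally bounded solution sets. Suppose that the noise has a bounded, compactly supported density and satisfies a transversality condition, which is automatic for additive noise. We prove that the expected solution set is then locally Lipschitzian in the parameter. No uniqueness, monotonicity, convexity, or regularity is required of the individual scenarios. For variational systems, ${\cal C}^{1,1}$ data suffice, while ${\cal C}^{1,\alpha}$ data with $\alpha<1$ do not. For systems with $e$ degrees of freedom, smoothness of any order above $e+2$ suffices, and no order below $e+2$ does in general. For continuous densities we obtain Leibniz rules with a jump term: an equality at almost every parameter, and a pointbased upper estimate of the limiting coderivative. They yield sufficient conditions for the Lipschitz-like and metric regularity properties of stochastic constraint and variational systems with discontinuous integrands.
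\end{abstract}

\section{Introduction}\label{sec:intro}

Two-stage models of stochastic optimization and equilibrium lead to {\em expected-integral multifunctions}
\begin{equation}\label{E}
\E_\Phi(x):=\int\Phi(t,x)\,\mu(dt),
\end{equation}
where $\Phi(t,x)$ is the solution set of a problem with scenario $t$ and parameter $x$. Sensitivity analysis of such models rests on two questions. Is $\E_\Phi$ Lipschitzian? How is its coderivative expressed through the scenario data?

Mordukhovich and P\'erez-Aros \cite{mp1,mp2} answered both questions for Lipschitzian integrands. Under additional convexity and compactness assumptions they proved the Leibniz rule
\begin{equation}\label{old}
D^*\E_\Phi(\ox,\oy)(y^*)\subseteq\bigcup_{y(\cdot)}\int D^*\Phi(t,\cdot)\big(\ox,y(t)\big)(y^*)\,\mu(dt),
\end{equation}
where $y(\cdot)$ runs over the selections of $\Phi(\cdot,\ox)$ with mean $\oy$. In \cite{mp2} they derived from it stability conditions for stochastic constraint and variational systems. For nonatomic measures, their main hypothesis amounts to Lipschitz continuity of almost all the mappings $\Phi(t,\cdot)$ on a common neighborhood, with an integrable modulus. Strong regularity of the second stage plays a similar role in \cite{css}. The recent papers \cite{le,tr} study the dependence of expectations on the measure $\mu$, which is a different question.

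Solution maps of nonmonotone problems often violate this hypothesis. Already for the equation $y^3-3xy=t$, two solutions merge and disappear, and so the solution set {\em jumps}. Theorems of Sard type \cite{dil,ioffe} show that almost every scenario is well behaved near a given parameter. However, the neighborhoods depend on the scenario, and the exceptional scenarios contribute to the derivative of the expectation. In fact, \eqref{old} is false for this cubic equation (Example~\ref{cusp}).

The aim of this paper is to answer both questions when the scenarios are degenerate. We take $t\in\R^d$, assume that $\mu$ has a density, and differentiate $\Phi$ {\em jointly} in the noise and the parameter. The Lipschitzian hypothesis is replaced by the {\em noise transversality condition}
\begin{equation}\label{NT}
(0,x^*)\in D^*\Phi(t,\ox,y)(0)\ \Longrightarrow\ x^*=0.
\end{equation}
It permits jumps, and it holds automatically for every smooth system $t\in f(x,y)+G(y)$. We consider locally bounded integrands with nonempty values whose graphs are locally diffeomorphic to definable sets (Definition~\ref{tame}). The main results are as follows.

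\begin{itemize}
\item Under \eqref{NT}, the mapping $\E_\Phi$ is {\em locally Lipschitzian} for every bounded density with compact support, provided that the data are smooth enough (Theorem~\ref{main}). If the system has $e$ degrees of freedom, any order of smoothness above $e+2$ suffices. For variational systems we have $e=0$, and ${\cal C}^{1,1}$ suffices.
\item In particular, take a variational inequality over a compact convex semialgebraic set, perturbed by additive Gaussian noise. Its expected solution set is Lipschitz continuous in the vector field, with respect to the uniform norm, on bounded subsets of ${\cal C}^{1,1}$ (Theorem~\ref{vi}). No other assumption is needed.
\item The threshold $e+2$ is {\em sharp} for $d\ge2$ (Theorem~\ref{sharp}). It exceeds by one the threshold in Sard's theorem.
\item For continuous densities, \eqref{old} must be corrected by a {\em jump term} built from $D^*\Phi(t,\ox,y)(0)$. We prove an exact formula at almost every parameter (Theorem~\ref{exact}) and a pointbased upper estimate (Theorem~\ref{point}). The latter is an equality under additional independence and uniqueness conditions (Corollary~\ref{equality}).
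\end{itemize}
The endpoint order $e+2$ remains open for $e\ge1$. Our results do not contain those of \cite{mp1,mp2}, which hold on abstract measure spaces.

The smoothing effect of a density is known in several special settings. They include aggregate demand \cite{trockel} and linear integer recourse \cite{schultz}. They also include probability functions, where surface terms appear under smoothness and nondegeneracy assumptions \cite{uryasev}, and subdifferential estimates are available under convexity in the noise \cite{aps,hhp}. For subanalytic data and densities, \eqref{E} is definable \cite{blp}, but this does not imply Lipschitz continuity. We are not aware of an earlier Lipschitz theorem or Leibniz rule for the expected solution sets of general nonmonotone systems. Our main tool is a volume bound for neighborhoods of smooth images of definable sets. Its proof builds on Yomdin's method of polynomial approximation at all scales \cite{yomdin,yc}.

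The paper proceeds as follows. Section~\ref{sec:prel} collects background material, and Section~\ref{sec:tube} proves the volume bound. Section~\ref{sec:lip} establishes the Lipschitz theorem, and Section~\ref{sec:leib} the Leibniz rules. Section~\ref{sec:appl} applies them to stochastic constraint and variational systems. Section~\ref{sec:sharp} contains the counterexamples.

\section{Preliminaries from variational analysis and tame geometry}\label{sec:prel}

In any Euclidean space, $\B$ is the closed unit ball and $\I$ is the closed unit ball of the maximum norm. We put $A^r:=A+r\I$. The Lebesgue measure of $A$ is $|A|$, the number of its connected components is $b_0(A)$, and $\haus$ is the Hausdorff distance. The letter $C$ denotes constants that may change from line to line.

Write a real number $k>1$ as $k=j+\alpha$ with an integer $j$ and $\alpha\in(0,1]$. A mapping is {\em smooth of order $k$} if it is locally of class ${\cal C}^{j,\alpha}$, and $\|h\|_k$ denotes its ${\cal C}^{j,\alpha}$ norm on the whole space. Thus order $2$ means ${\cal C}^{1,1}$.

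\subsection{Generalized differentiation}

We follow \cite{m06,rw}. The {\em regular normal cone} $\widehat N(z;A)$ is the polar of the tangent cone to $A$ at $z$. The {\em limiting normal cone} $N(z;A)$ is the outer limit of $\widehat N(z';A)$ as $z'\to z$ in $A$. The {\em limiting coderivative} of a multifunction $F$ is
\[
D^*F(x,y)(y^*):=\big\{x^*\;\big|\;(x^*,-y^*)\in N\big((x,y);\gph F\big)\big\},
\]
and the {\em regular coderivative} $\widehat D^*F$ is defined in the same way through $\widehat N$. Let $F$ have closed graph. By the {\em Mordukhovich criterion} \cite[Theorems~9.40 and 9.43]{rw}, $F$ is Lipschitz-like around $(x,y)$ if and only if $D^*F(x,y)(0)=\{0\}$. It is metrically regular there if and only if $0\in D^*F(x,y)(y^*)$ forces $y^*=0$.

The Clarke subdifferential $\overline\partial V$ of a locally Lipschitzian function is the convex hull of the limits of nearby gradients. Any null set of points may be discarded in these limits \cite[Theorem~2.5.1]{clarke}.

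\subsection{Set-valued integration and functions of bounded variation}

Let $\mu=p\,dt$ be a probability measure on $\R^d$. Let $\Phi(t,x)\subseteq\R^m$ be nonempty and bounded, with closed graph. The {\em Aumann integral} \eqref{E} is the set of integrals of the measurable selections of $\Phi(\cdot,x)$. Put
\begin{equation}\label{v}
v(t,x,y^*):=\min_{y\in\Phi(t,x)}\la y^*,y\ra,\qquad V(x,y^*):=\int v(t,x,y^*)\,\mu(dt),
\end{equation}
and let $Y(t,x,y^*)$ be the set of minimizers in \eqref{v}. The function $v$ is lower semicontinuous. Since $\mu$ is nonatomic, $\E_\Phi(x)$ is compact and convex \cite{aumann}, and $V(x,y^*)$ is the minimum of $\la y^*,\cdot\ra$ over it. Hence
\begin{equation}\label{haus}
\haus\big(\E_\Phi(x),\E_\Phi(x')\big)=\max_{\|y^*\|\le1}|V(x,y^*)-V(x',y^*)|.
\end{equation}

We use disintegration of measures \cite[Section~2.5]{afp} and two facts about a locally integrable function $w$ on an open set $O$; see \cite[Chapter~3]{afp}. First, suppose that $\int_K|w(z+a)-w(z)|\,dz\le C\|a\|$ for all compact sets $K\subseteq O$ and all small $a$. Then the distributional gradient $Dw$ is a measure, whose total variation $|Dw|(O)$ is at most a dimensional multiple of $C$. Second, for a unit vector $b$, the measures $\la Dw,b\ra$ and $|\la Dw,b\ra|$ are then obtained by integrating the corresponding one-dimensional measures over the lines parallel to $b$ \cite[Section~3.11]{afp}.

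\subsection{Definable sets}

Fix an o-minimal structure on the real field \cite{dries}. The reader may read ``definable'' as ``semialgebraic''. A {\em definable family} consists of slices of one definable set. We use cell decomposition, the monotonicity theorem, and the following facts, in which the constants depend only on the family.
\begin{itemize}
\item[(T1)] The members of a definable family have a bounded number of connected components \cite[Chapter~3]{dries}.
\item[(T2)] If a member has dimension at most $j$ and $0<\ve\le\rho$, then its part in any cube of side $\rho$ can be covered by $C(\rho/\ve)^j$ cubes of side $\ve$. This follows from (T1) and the entropy bound by Vitushkin variations \cite[Chapters~3 and~5]{yc}.
\item[(T3)] For a definable family of continuous mappings $P_a\colon Z_a\to\R^j$, there is a definable family of sets $\Delta_a\subseteq\R^j$ of dimension less than $j$ such that $P_a$ is topologically trivial over every cube disjoint from $\Delta_a$. To see this, apply Hardt's theorem \cite[Chapter~9]{dries} to $(a,z)\mapsto(a,P_a(z))$, and let $\Delta_a$ be the union of the boundaries of the $a$-slices of the resulting pieces.
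\item[(T4)] Every tangent vector $b$ to a definable set $A$ at $z$ is {\em derivable}, i.e., $\dist(z+sb;A)=o(s)$ as $s\downarrow0$. This follows from curve selection \cite[Chapter~6]{dries}.
\end{itemize}

\section{Neighborhoods of smooth images of definable sets}\label{sec:tube}

Call a pair $(k,e)$, where $e\ge0$ is an integer, {\em admissible} if
\begin{equation}\label{adm}
k>e+2\qquad\text{or}\qquad(k,e)=(2,0).
\end{equation}
Throughout this section $d\ge2$, and $M$ ranges over a definable family of compact subsets of $[0,1]^l$ of dimension at most $d+e$. Any other fixed cube can be used after rescaling.

We want to bound the volume that a smooth image of $M$ gains when it is enlarged. Along a line, the gain is controlled by the number of components of the preimage of that line. We begin by showing that this number changes little, on average, under small perturbations.

\begin{lemma}\label{compare}
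Let $g\colon[0,1]^l\to\R^{d-1}$ be Lipschitz continuous, let $\delta=2^{-j}$, and let $0<\ve\le c\delta$. Let $P,P'\colon[0,1]^l\to\R^{d-1}$ be continuous mappings within uniform distance $\ve/2$ of $g$ that are polynomial on each dyadic cube of side $\delta$. Then for every closed box $B\subseteq\ve\I$ centered at the origin, possibly degenerate, we have
\[
\int_{\R^{d-1}}\Big|b_0\big(M\cap P^{-1}(\eta+B)\big)-b_0\big(M\cap P'^{-1}(\eta)\big)\Big|\,d\eta\le C\ve\,\delta^{-e-2}.
\]
Here $C$ depends only on the family, on $c$, on the degrees of the polynomials, and on the Lipschitz constant of $g$.
\end{lemma}

\begin{proof}
By (T2), at most $C\delta^{-d-e}$ closed dyadic cubes $Q$ of side $\delta$ meet $M$. We count $Q$ among its own faces. Call $Q$ {\em good} for $\eta$ if, for every face $Z$ of $Q$, the restrictions of $P$ and $P'$ to $M\cap Z$ are trivial over $\eta+3\ve\I$. Otherwise call it {\em bad}.

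All these restrictions belong to one definable family. If $Q$ is bad, then $\eta+3\ve\I$ meets the set $P(Q)\cup P'(Q)$, whose diameter is at most $C\delta$. It also meets one of the boundedly many sets $\Delta$ given by (T3), and $\dim\Delta\le d-2$. By (T2), the set of $\eta$ for which $Q$ is bad therefore has measure at most $C(\delta/\ve)^{d-2}\ve^{d-1}$. Summation over $Q$ gives
\begin{equation}\label{bad}
\int\#\{Q\text{ bad for }\eta\}\,d\eta\le C\ve\,\delta^{-e-2}.
\end{equation}

Fix $\eta$ and put
\[
F:=M\cap P^{-1}(\eta+B),\qquad F':=M\cap P'^{-1}(\eta),\qquad W:=M\cap P^{-1}(\eta+\ve\I).
\]
Let $Z$ be a face of a good cube. By triviality, the inclusion $F\cap Z\subseteq W\cap Z$ induces a bijection of components. The same is true of $F'\cap Z\subseteq W\cap Z$. Indeed, intersect with $Z$ the chain
\[
F'\subseteq W\subseteq M\cap P'^{-1}(\eta+2\ve\I)\subseteq M\cap P^{-1}(\eta+3\ve\I).
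\]
The composition of the first two inclusions is bijective on components, and so is the composition of the last two. Hence all three inclusions are.

To each set $H\in\{F,F',W\}$ we attach a graph. Its vertices are the pairs $(Q,K)$, where $K$ is a component of $H\cap Q$. Two vertices are adjacent if their components intersect. This graph has $b_0(H)$ components. By (T1), each cube carries a bounded number of vertices, and the degrees are bounded.

We claim that the subgraphs spanned by the good cubes are isomorphic for $F$, $F'$, and $W$. The inclusions give bijections of their vertices, and adjacency for $F$ or $F'$ implies adjacency for $W$. Conversely, suppose that a component of $W\cap Q$ meets a component of $W\cap Q'$. Then both contain a component of $W\cap Z$, where $Z=Q\cap Q'$. The latter contains a point of $F$ and a point of $F'$, so the corresponding vertices are adjacent for $F$ and for $F'$. This proves the claim.

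Deleting a vertex of bounded degree changes the number of components of a graph by a bounded amount. Thus $|b_0(F)-b_0(F')|\le C\,\#\{Q\text{ bad for }\eta\}$, and \eqref{bad} completes the proof.
\end{proof}

The next theorem is the geometric basis of the paper. The summation over scales in its proof follows Yomdin's bound on the mean Betti numbers of fibers \cite{yomdin}. The use of curvature at the endpoint is known for level curves on surfaces; see \cite{ps} and the references therein.

\begin{theorem}\label{tube}
Let $(k,e)$ be admissible, and let $L>0$. There is a constant $C$ such that, for every member $M$ of the family and every $h\colon\R^l\to\R^d$ with $\|h\|_k\le L$,
\[
\big|h(M)^r\setminus h(M)\big|\le Cr\quad\text{whenever }0<r\le1.
\]
\end{theorem}

\begin{proof}
Let $\beta$ be the tensor product cubic B-spline on $\R^l$. It is nonnegative, compactly supported, of class ${\cal C}^2$, and polynomial on each integer cube. Its integer translates sum to one. Put
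\[
h_j(w):=\sum_{\nu\in\mathbb Z^l}\beta(2^jw-\nu)P_{j,\nu}(w),\qquad j\ge0,
\]
where $P_{j,\nu}$ is the Taylor polynomial of $h$ at $2^{-j}\nu$ of degree $\lceil k\rceil-1$. Then $h_j$ is a polynomial of bounded degree on each dyadic cube of side $2^{-j}$. Moreover,
\[
\sup\|h-h_j\|\le\ve_j:=c_02^{-jk}
\]
with a constant $c_0\ge1$. Fix an index $i\le d$, and let $g$ and $g_j$ be obtained from $h$ and $h_j$ by deleting the $i$th component. We first prove that
\begin{equation}\label{count}
n_j:=\int b_0\big(M\cap g_j^{-1}(\eta)\big)\,d\eta\le C\quad\text{for all }j.
\end{equation}

{\em Step~1: proof of \eqref{count} for $k>e+2$.} We have $n_0\le C$ by (T1). Apply Lemma~\ref{compare} with $P=g_j$, $P'=g_{j+1}$, $B=\{0\}$, $\delta=2^{-j-1}$, and $\ve=2\ve_j$. It gives $|n_{j+1}-n_j|\le C2^{-j(k-e-2)}$, and these numbers are summable.

{\em Step~2: proof of \eqref{count} for $(k,e)=(2,0)$.} On a dyadic cube of side $2^{-j}$, the relevant affine mappings $P_{j,\nu}$ differ by $O(2^{-2j})$, and their gradients differ by $O(2^{-j})$. Hence the first and second derivatives of $h_j$ are bounded uniformly in $j$.

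At each point where $M$ is a $d$-dimensional ${\cal C}^2$ manifold, choose a projection onto $d$ coordinates with the largest Jacobian on the tangent space. Cell decomposition then partitions $M$ into a set $M_0$ of dimension at most $d-1$ and boundedly many relatively open pieces $\psi(U)$. Here $U\subseteq[0,1]^d$ is open, and $\psi$ is a ${\cal C}^2$ inverse of the chosen projection with $\|\nabla\psi\|\le C$. All these objects range over definable families. Along each coordinate line, every entry of $\nabla\psi$ is bounded and has a bounded number of intervals of monotonicity. Thus $\int_U\|\nabla^2\psi\|\le C$, and the mapping $\gamma:=g_j\circ\psi$ satisfies
\[
\|\nabla\gamma\|\le C,\qquad\int_U\|\nabla^2\gamma\|\le C.
\]

By (T2), the $(d-1)$-dimensional Hausdorff measure of $M_0$ is bounded. The area inequality for the Lipschitz mapping $g_j$ shows that the components meeting $M_0$ contribute at most $C$ to $n_j$. Every other component of $M\cap g_j^{-1}(\eta)$ is a compact subset of a single piece $\psi(U)$. By Sard's theorem, for almost all $\eta$ it corresponds to a closed regular ${\cal C}^2$ curve in $\gamma^{-1}(\eta)$. Such a curve has total curvature at least $2\pi$ by the Fenchel--Borsuk theorem \cite{borsuk}.

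Let $\omega$ be the vector product of the $d-1$ rows of $\nabla\gamma$. The curves have unit tangent $\omega/\|\omega\|$, so their curvature is at most $\|\nabla\omega\|/\|\omega\|$. The coarea factor of $\gamma$ is $\|\omega\|$. By the coarea formula, the integral over $\eta$ of the number of closed curves is at most
\[
\frac1{2\pi}\int_U\|\nabla\omega\|\le C\int_U\|\nabla^2\gamma\|\le C.
\]
This proves \eqref{count}.

{\em Step~3: the volume estimate.} Let $j\ge1$ and $s:=2\ve_{j-1}$. Apply Lemma~\ref{compare} with $P=P'=g_j$, $\delta=2^{-j}$, and $\ve=s$. Since $k\ge e+2$, it follows from \eqref{count} that
\begin{equation}\label{thick}
\int b_0\big(M\cap g_j^{-1}(\eta+B)\big)\,d\eta\le C
\end{equation}
for all centered boxes $B\subseteq s\I$.

Put $K_i:=h_j(M)+[-s,s]^i\times\{0\}^{d-i}$ for $i=0,\ldots,d$. Consider the line parallel to the $i$th axis whose other coordinates equal $\eta$. Its intersection with $K_{i-1}$ is a continuous image of $M\cap g_j^{-1}(\eta+B)$, where $B=[-s,s]^{i-1}\times\{0\}^{d-i}$. Passing from $K_{i-1}$ to $K_i$ adds length at most $2s$ for each component of this intersection. Hence \eqref{thick} gives $|K_i\setminus K_{i-1}|\le Cs$ for each $i$.

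For $A:=h(M)$ we have $K_0\subseteq A^{\ve_j}$ and $A^{\ve_{j-1}}\subseteq K_d$. Therefore
\[
|A^{\ve_{j-1}}\setminus A^{\ve_j}|\le|K_d\setminus K_0|\le C\ve_{j-1}.
\]
Since $A$ is closed, summing this geometric series gives $|A^{\ve_j}\setminus A|\le C\ve_j$ for all $j\ge0$. It remains to choose $j$ with $\ve_{j+1}<r\le\ve_j$.
\end{proof}

\section{Lipschitzian properties for expectations of tame multifunctions}\label{sec:lip}

Let ${\cal T}\subseteq\R^d$ and $X\subseteq\R^n$ be open, where now $d\ge1$. Let $\ox\in X$, and let $\Phi\colon{\cal T}\times X\tto\R^m$. From now on, coderivatives of $\Phi$ are taken with respect to the pair $(t,x)$.

\begin{definition}\label{tame}
We say that $\Phi$ is {\em tame of type $(k,e)$} if every point of $\gph\Phi$ has an open neighborhood $U$ with the following property. There are a diffeomorphism $\Xi(t,x,y)=(x,\Theta(t,x,y))$ of $U$ onto an open subset of $\R^n\times\R^{d+m}$, smooth of order $k$, and a definable set ${\cal M}$ such that
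\[
\Xi(U\cap\gph\Phi)=\Xi(U)\cap{\cal M},
\]
and all the slices ${\cal M}_x\subseteq\R^{d+m}$ have dimension at most $d+e$.
\end{definition}

The number $e$ counts the {\em degrees of freedom} of the system. The diffeomorphisms need not be definable, so the values of $\Phi$ may have infinitely many components. Section~\ref{sec:appl} verifies the definition for constraint and variational systems. Our {\em standing assumptions} in this section and the next are the following.
\begin{itemize}
\item[(A1)] $\Phi$ is locally bounded, has nonempty values, and has closed graph in ${\cal T}\times X\times\R^m$.
\item[(A2)] $\Phi$ is tame of a type $(k,e)$ satisfying \eqref{adm}.
\item[(A3)] Condition \eqref{NT} holds for all $t\in{\cal T}$ and $y\in\Phi(t,\ox)$.
\item[(A4)] $\mu=p\,dt$ with a bounded density $p$ whose support lies in $T_0$. Here $T_0$ is a fixed bounded open set with $\cl T_0\subseteq{\cal T}$.
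\end{itemize}

\begin{theorem}\label{main}
Under {\rm(A1)--(A4)} there are an open ball $X_0$ centered at $\ox$ and a constant $c$, both independent of $p$, such that for all $x,x'\in X_0$ and $y^*\in\R^m$ we have
\begin{gather}
\int_{T_0}|v(t,x,y^*)-v(t,x',y^*)|\,dt\le c\,\|y^*\|\,\|x-x'\|,\label{L1}\\
|D_tv(\cdot,x,y^*)|(T_0)\le c\,\|y^*\|.\label{BV}
\end{gather}
In particular, $\E_\Phi$ is Lipschitz continuous on $X_0$:
\begin{equation}\label{Elip}
\haus\big(\E_\Phi(x),\E_\Phi(x')\big)\le c\,\|p\|_\infty\|x-x'\|.
\end{equation}
\end{theorem}

\begin{proof}
Choose a compact neighborhood $T_1\subseteq{\cal T}$ of $\cl T_0$, and put $\Gamma(x):=\gph\Phi(\cdot,x)$. Condition \eqref{NT} is the Mordukhovich criterion for $\Gamma$ at $(\ox,(t,y))$. By (A1), the set $\Gamma(\ox)\cap(T_1\times\R^m)$ is compact, and each of its neighborhoods contains $\Gamma(x)\cap(T_1\times\R^m)$ for $x$ near $\ox$. Hence there are $\ell>0$ and a closed ball $X_1$ centered at $\ox$ such that
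\begin{equation}\label{Glip}
\Gamma(x')\cap(T_1\times\R^m)\subseteq\Gamma(x)+\ell\|x-x'\|\B\quad\text{for all }x,x'\in X_1.
\end{equation}
The limiting normal cone mapping has closed graph. By \eqref{NT} and compactness we may thus also assume that
\begin{equation}\label{cod}
\|x^*\|\le\ell\big(\|t^*\|+\|y^*\|\big)\quad\text{if }(t^*,x^*)\in D^*\Phi(t,x,y)(y^*)\text{ and }(t,x)\in T_1\times X_1.
\end{equation}
Let $\kappa$ bound the values of $\Phi$ on $T_1\times X_1$.

Cover the part of $\gph\Phi$ over $T_1\times\{\ox\}$ by the interiors of finitely many sets $\Xi_i^{-1}(Q_i)$. Here $\Xi_i$ is a chart from Definition~\ref{tame}, and $Q_i$ is a closed cube in its range. After shrinking $X_1$, we obtain for all $x\in X_1$ that
\[
\Gamma(x)\cap(T_1\times\R^m)\subseteq\bigcup_iH_{i,x}(M_{i,x})\subseteq\Gamma(x).
\]
In this formula $M_{i,x}$ is the $x$-slice of ${\cal M}_i\cap Q_i$, and $H_{i,x}$ is the $(t,y)$-component of $\Xi_i^{-1}(x,\cdot)$ multiplied by a cutoff function. The sets $M_{i,x}$ are compact, have dimension at most $d+e$, and belong to a definable family. The norms $\|H_{i,x}\|_k$ are bounded.

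By homogeneity, assume that $\|y^*\|\le1$, and omit $y^*$ from the notation. Consider
\[
A_i:=\big\{(t,\la y^*,y\ra+s)\;\big|\;(t,y)\in H_{i,x}(M_{i,x}),\ 0\le s\le2\kappa\big\}\subseteq\R^{d+1}.
\]
This is a smooth image of $M_{i,x}\times[0,2\kappa]$, which has dimension at most $(d+1)+e$. Theorem~\ref{tube}, with $d+1$ in place of $d$, gives $|A_i^r\setminus A_i|\le Cr$ uniformly in $x$ and $y^*$. The union $A$ of the sets $A_i$ satisfies a bound of the same form, because $A^r\setminus A\subseteq\bigcup_i(A_i^r\setminus A_i)$.

Define $v^r(t,x):=\min\{v(t',x)\mid t'\in t+r\I\}$. The set $A$ lies in the epigraph of $v(\cdot,x)$ and contains its part over $T_1$ up to the height $\kappa$. Therefore, if $t\in T_0$, $r$ is small, and $v^r(t,x)\le s<v(t,x)$, then $(t,s)\in A^r\setminus A$. It follows that there is $r_0>0$ with
\begin{equation}\label{erosion}
\int_{T_0}\big(v(t,x)-v^r(t,x)\big)\,dt\le Cr\quad\text{for all }x\in X_1\text{ and }0<r\le r_0.
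\end{equation}

Let $X_0$ be an open ball centered at $\ox$, of radius smaller than that of $X_1$ and smaller than $r_0/(2\ell)$. Take $x,x'\in X_0$ and put $r:=\ell\|x-x'\|$. By \eqref{Glip} we have $v(t,x')\ge v^r(t,x)-r$ on $T_0$. So \eqref{erosion} bounds the integral of the positive part of $v(\cdot,x)-v(\cdot,x')$ by $Cr$. Exchanging $x$ and $x'$ gives \eqref{L1}. Next, for $\|a\|\le r$ we have
\[
|v(t+a,x)-v(t,x)|\le(v-v^r)(t,x)+(v-v^r)(t+a,x).
\]
Together with \eqref{erosion}, this gives \eqref{BV}. Finally, \eqref{Elip} follows from \eqref{L1} and \eqref{haus}.
\end{proof}

If some scenarios have no solution, we obtain the stability of the probability of solvability.

\begin{corollary}\label{prob}
Assume {\rm(A1)--(A4)}, except that $\Phi$ may have empty values. Then the function $x\mapsto\mu\{t\mid\Phi(t,x)\ne\emptyset\}$ is Lipschitz continuous around $\ox$.
\end{corollary}

\begin{proof}
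The mapping $\widetilde\Phi(t,x):=\{(0,0)\}\cup\big(\{1\}\times\Phi(t,x)\big)$ satisfies (A1)--(A3) with the same type $(k,e)$. The probability in question is the maximum of the first coordinate over $\E_{\widetilde\Phi}(x)$.
\end{proof}

\section{Coderivative Leibniz rules with jump terms}\label{sec:leib}

In this section we assume, in addition to (A1)--(A4), that $p$ is {\em continuous}. We keep the objects $T_1$, $X_1$, $X_0$, and $c$ from Theorem~\ref{main} and its proof.

\subsection{An exact rule at almost every parameter}

We need to relate distributional derivatives to coderivatives. The volume bound does this through the following lemma. Lower bounds of a related kind for the volumes of dilations appear in \cite{kr}.

\begin{lemma}\label{normal}
Let $A$ be closed and $O$ be open in a Euclidean space, with $|O\cap(A^r\setminus A)|\le Cr$ for all small $r$. Then $D1_A$ is a finite measure on $O$. Write $-D1_A=\nu\,|D1_A|$. For $|D1_A|$-almost every $a\in O$, we have $a\in A$ and
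\[
\la\nu(a),b\ra\le0\quad\text{for every derivable tangent vector $b$ to $A$ at $a$}.
\]
\end{lemma}

\begin{proof}
The first assertion follows from the inequality $|1_A(z+a)-1_A(z)|\le1_{A^r\setminus A}(z)+1_{A^r\setminus A}(z+a)$ for $\|a\|\le r$. The measure $D1_A$ is carried by the boundary of $A$, and hence by $A$.

Choose $r_i\downarrow0$ such that the measures $r_i^{-1}1_{A^{r_i}\setminus A}\,dz$ converge vaguely on $O$ to a finite measure $\gamma$. Let $\theta<\infty$ be the density of the absolutely continuous part of $\gamma$ with respect to $|D1_A|$. Fix a unit vector $b$ and numbers $\ve,s_0>0$. Consider the closed set
\[
K:=\big\{a\;\big|\;\dist(a+sb;A)\le\ve s\ \text{ for all }s\in[0,s_0]\big\}.
\]

On almost every line parallel to $b$, the set $A\cap O$ agrees up to a null set with a union of separated intervals that is locally finite in $O$. The measure $\la\nu,b\ra^+|D1_A|$ is the integral over these lines of the counting measures of the right endpoints. Suppose that a right endpoint $a$ belongs to $K$. Then, for small $r$, almost all of the segment $a+(0,r/\ve)b$ lies in $A^r\setminus A$. For the finitely many endpoints in a compact part of the line, these segments are eventually disjoint. Fatou's lemma yields
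\[
\int_K\varphi\,\la\nu,b\ra^+\,d|D1_A|\le\ve\int\varphi\,d\gamma\quad\text{for all }\varphi\in{\cal C}_c(O)\text{ with }\varphi\ge0.
\]
Hence $\la\nu,b\ra\le\ve\theta$ holds $|D1_A|$-almost everywhere on $K$.

Remove the exceptional sets for all rational $\ve,s_0$ and all $b$ in a countable dense subset of the sphere. Let $b_0$ be a derivable unit tangent vector at a remaining point $a$. Given a rational $\ve>0$, take $b$ in the dense subset with $\|b-b_0\|\le\ve/2$. Then $a\in K$ for some rational $s_0$, and so $\la\nu(a),b_0\ra\le\ve(\theta(a)+1)$. It remains to let $\ve\downarrow0$.
\end{proof}

\begin{theorem}\label{exact}
Assume {\rm(A1)--(A4)} with a continuous density $p$, and fix $y^*\in\R^m$. For $x\in X_0$ let $\sigma_x:=|D_tv(\cdot,x,y^*)|+dt$ on $T_0$. Then for almost every $x\in X_0$ there are bounded Borel functions $t^*(\cdot)$, $x^*(\cdot)$, $\tau(\cdot)$ on $T_0$ with the following properties:
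\begin{itemize}
\item[\bf(i)] $t^*\sigma_x=D_tv(\cdot,x,y^*)$ and $\tau\sigma_x=dt$.
\item[\bf(ii)] For $\sigma_x$-almost every $t$ and for all $y\in Y(t,x,y^*)$ we have
\[
\big(t^*(t),x^*(t)\big)\in\widehat D^*\Phi(t,x,y)\big(\tau(t)y^*\big).
\]
\item[\bf(iii)] The Leibniz rule holds in the form
\begin{equation}\label{rule}
\nabla_xV(x,y^*)=\int_{\{\tau>0\}}\frac{x^*(t)}{\tau(t)}\,\mu(dt)+\int_{\{\tau=0\}}x^*(t)\,p(t)\,\sigma_x(dt).
\end{equation}
\end{itemize}
\end{theorem}

The first integral in \eqref{rule} averages coderivatives at $y^*$, as in \eqref{old}. The second is the {\em jump term}. It integrates coderivatives at $0$ against the singular part of $|D_tv|$.

\begin{proof}
Omit $y^*$ from the notation, and allow the constants to depend on it. Let $A$ be the epigraph of $v$ over $T_1\times X_1$, and put $O:=T_0\times X_0\times\R$. If $r$ is small and $(t,x,s)\in O\cap A^r$, then \eqref{Glip} gives $s\ge v^{Cr}(t,x)-Cr$. Thus \eqref{erosion} shows that Lemma~\ref{normal} applies.

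Let ${\cal K}(t,x)$ be the closed convex cone of the triples $(t^*,x^*,-\tau)$ such that
\[
(t^*,x^*)\in\widehat D^*\Phi(t,x,y)(\tau y^*)\quad\text{for all }y\in Y(t,x).
\]
Take $y\in Y(t,x)$ and a tangent vector $(\dot t,\dot x,\dot y)$ to $\gph\Phi$ at $(t,x,y)$. It is derivable by (A2) and (T4). Consequently $(\dot t,\dot x,\la y^*,\dot y\ra)$ is a derivable tangent vector to $A$ at $(t,x,s)$ for every $s\ge v(t,x)$. Lemma~\ref{normal} therefore gives $\nu(t,x,s)\in{\cal K}(t,x)$ almost everywhere with respect to $|D1_A|$.

Since $v$ is bounded, integration by parts shows that the projection $(t,x,s)\mapsto(t,x)$ sends $-D1_A$ to the vector measure $(D_tv,D_xv,-dt\,dx)$. Disintegrate $|D1_A|$ along this projection. The density of this vector measure with respect to the image of $|D1_A|$ is an average of $\nu$ over the fiber, so it belongs to ${\cal K}(t,x)$. By \eqref{cod}, we get $|D_xv|\le C\sigma$ for $\sigma:=|D_tv|+dt\,dx$. Hence there are bounded Borel functions of $(t,x)$ with
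\[
(D_tv,\,D_xv,\,dt\,dx)=(t^*,x^*,\tau)\,\sigma,\qquad(t^*,x^*,-\tau)\in{\cal K}(t,x)\quad\sigma\text{-a.e.}
\]

By Fubini's theorem and \eqref{BV}, we have $D_tv=D_tv(\cdot,x)\,dx$, and therefore $\sigma=\sigma_x\,dx$. This gives (i) and (ii) for almost every $x$. Finally, for $\chi\in{\cal C}_c^1(X_0)$ we have
\[
-\int V\,\nabla\chi\,dx=\int\chi(x)p(t)\,dD_xv=\int\chi(x)\int p(t)\,x^*(t,x)\,\sigma_x(dt)\,dx.
\]
For smooth $p$ this is the definition of $D_xv$, and the general case follows by uniform approximation. Since $V$ is Lipschitz continuous, $\nabla_xV=\int p\,x^*\,d\sigma_x$ almost everywhere. Splitting this integral and using (i) gives \eqref{rule}.
\end{proof}

\subsection{A pointbased rule for the limiting coderivative}

The next lemma is a form of the known passage from the Euler--Lagrange inclusion to the Hamiltonian one; cf.\ \cite{r96}. We include a short proof.

\begin{lemma}\label{ham}
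If $x\in X_0$ and $x^*\in D^*\E_\Phi(x,y)(y^*)$, then $(x^*,y)\in\overline\partial V(x,y^*)$.
\end{lemma}

\begin{proof}
Limiting normals are limits of proximal ones, and $\overline\partial V$ has closed graph. So we may assume that $(x^*,-y^*)$ is a proximal normal. Then for some $a>0$ the locally Lipschitzian function
\begin{align*}
\psi(x')&:=\min_{y'\in\E_\Phi(x')}\Big[\la y^*,y'-y\ra+\frac a2\|y'-y\|^2\Big]\\
&\phantom{:}=\max_{u\in\R^m}\Big[V(x',u)-\la u,y\ra-\frac1{2a}\|u-y^*\|^2\Big]
\end{align*}
satisfies $\psi(x)=0$ and $\psi(x')\ge\la x^*,x'-x\ra-\frac a2\|x'-x\|^2$ near $x$. The second expression for $\psi$ comes from the minimax theorem. In particular, $x^*\in\overline\partial\psi(x)$.

The maximizer $u(x')$ is unique and continuous in $x'$. We have $u(x)=y^*$, because $y$ minimizes $\la y^*,\cdot\ra$ over the convex set $\E_\Phi(x)$. If $\psi$ is differentiable at $x'$, then the second expression shows that $\big(\nabla\psi(x'),\,y+(u(x')-y^*)/a\big)$ is a Fr\'echet supergradient of $V$ at $(x',u(x'))$. It thus belongs to $\overline\partial V(x',u(x'))$. Letting $x'\to x$ and taking convex hulls proves the lemma.
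\end{proof}

For $x\in X_0$, let ${\cal N}(x,y^*)$ be the set of all $(t,y,t^*,x^*,\tau)$ such that
\[
t\in\cl T_0,\quad y\in\Phi(t,x),\quad\tau\ge0,\quad\|t^*\|+\tau=1,\quad(t^*,x^*)\in D^*\Phi(t,x,y)(\tau y^*).
\]
These are normalized multipliers of Fritz John type. By \eqref{cod}, the mapping ${\cal N}$ is locally bounded. It also has closed graph.

\begin{definition}\label{mult}
A {\em multiplier measure} at $(x,y^*)$ is a finite nonnegative Borel measure $\Lambda$ on ${\cal N}(x,y^*)$ such that:
\begin{itemize}
\item[(M1)] the $t$-marginal of $\tau\Lambda$ is the Lebesgue measure on $T_0$;
\item[(M2)] the $t$-marginal of $t^*\Lambda$ agrees on $T_0$ with $D_tv(\cdot,x,y^*)$;
\item[(M3)] $\int\|t^*\|\,d\Lambda\le c\,\|y^*\|$.
\end{itemize}
We denote by ${\cal L}(\ox,\oy)(y^*)$ the set of the vectors $\int p(t)x^*\,d\Lambda$, where $\Lambda$ runs over the multiplier measures at $(\ox,y^*)$ with $\int p(t)\tau y\,d\Lambda=\oy$.
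\end{definition}

Apart from the constant $c$, this set is determined by the scenario problems and their coderivatives at $\ox$. The part of $\Lambda$ with $\tau>0$ is a relaxed form of the selections in \eqref{old}. The part with $\tau=0$ produces the jump term. Condition (M2) ties its weights to the jumps of the scenario value.

\begin{theorem}\label{point}
Assume {\rm(A1)--(A4)} with a continuous density $p$. Then
\begin{equation}\label{new}
D^*\E_\Phi(\ox,\oy)(y^*)\subseteq{\cal L}(\ox,\oy)(y^*)\quad\text{for all }\oy\in\E_\Phi(\ox)\text{ and }y^*\in\R^m.
\end{equation}
\end{theorem}

\begin{proof}
Let ${\cal J}(x,y^*)$ be the set of the pairs $\big(\int p\,x^*\,d\Lambda,\int p\,\tau y\,d\Lambda\big)$ over all multiplier measures at $(x,y^*)$. This set is convex.

We claim that ${\cal J}$ has closed graph over $X_0\times\R^m$. Let $\Lambda_i$ be multiplier measures at points $(x_i,y_i^*)\to(x,y^*)$. They live on a common compact set, and their masses are bounded by (M1) and (M3). So a subsequence converges weakly to a measure carried by ${\cal N}(x,y^*)$. Conditions (M1) and (M3) pass to the limit. So does (M2), since $v(\cdot,x_i,y_i^*)\to v(\cdot,x,y^*)$ in $L^1(T_0)$ by \eqref{L1}. The integrals defining ${\cal J}$ converge because $p$ is continuous. This proves the claim.

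Suppose that $V$ is differentiable at $(x,y^*)$ and that the conclusion of Theorem~\ref{exact} holds there. Let $y(t)$ be the lexicographically smallest point of $Y(t,x,y^*)$, which is a Borel function of $t$. The image of $\sigma_x$ under
\[
t\mapsto\big(t,y(t),t^*(t),x^*(t),\tau(t)\big)
\]
is a multiplier measure, by Theorem~\ref{exact} and \eqref{BV}. Furthermore, $V(x,u)\le\la u,\int y\,d\mu\ra$ for all $u$, with equality at $u=y^*$. Hence $\nabla_{y^*}V(x,y^*)=\int y\,d\mu$. Together with \eqref{rule}, this gives $\nabla V(x,y^*)\in{\cal J}(x,y^*)$.

The set of points where the last inclusion holds is Borel, since ${\cal J}$ has closed graph. By Theorem~\ref{exact} and the theorems of Rademacher and Fubini, it has full measure. Passing to limits and convex hulls yields $\overline\partial V(\ox,y^*)\subseteq{\cal J}(\ox,y^*)$. Lemma~\ref{ham} now gives \eqref{new}.
\end{proof}

The estimate is exact when the singularities over each scenario are independent in the following sense.

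\begin{corollary}\label{equality}
In the setting of Theorem~{\rm\ref{point}}, let $\oy$ minimize $\la y^*,\cdot\ra$ over $\E_\Phi(\ox)$. Assume that:
\begin{itemize}
\item[\bf(a)] For each $t\in T_0$, the linear span $H(t)$ of $\bigcup_{y\in\Phi(t,\ox)}D^*\Phi(t,\ox,y)(0)$ contains no vector $(0,x^*)$ with $x^*\ne0$.
\item[\bf(b)] For $\mu$-almost every $t$, the set $Y(t,\ox,y^*)$ is a singleton $\{y(t)\}$, and $D^*\Phi(t,\ox,y(t))(y^*)$ is a singleton $\{\zeta(t)\}$.
\end{itemize}
Then both sides of \eqref{new} consist of the same single point.
\end{corollary}

\begin{proof}
Since $\E_\Phi$ is Lipschitzian, the intersection rule \cite[Theorem~6.42]{rw} applies to $\gph\E_\Phi$ and $\{\ox\}\times\R^m$. As $-y^*$ is normal to $\E_\Phi(\ox)$ at $\oy$, it shows that the left-hand side of \eqref{new} is nonempty.

Let $\Lambda$ be a multiplier measure with $\int p\,\tau y\,d\Lambda=\oy$. By (M1), the nonnegative function $\la y^*,y\ra-v(t,\ox,y^*)$ has zero integral against $p\,\tau\Lambda$. So (b) gives $(t^*,x^*)=\tau\zeta(t)$ for $\Lambda$-almost all points with $p\,\tau>0$. The $t$-marginal of $p\,(t^*,x^*)\Lambda$ is therefore the sum of $\zeta\mu$ and a vector measure whose density takes values in $H(t)$.

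Now take two such measures $\Lambda$. The difference of their marginals has density in $H(t)$, and its first component vanishes by (M2). By (a), its second component vanishes as well. Thus ${\cal L}(\ox,\oy)(y^*)$ has at most one point.
\end{proof}

\begin{example}\label{cusp}
Let $\Phi(t,x):=\{y\in\R\mid y^3-3xy=t\}$, and take $\ox>0$ and $y^*=1$. The graph is a smooth algebraic surface, and its normals satisfy $x^*=3yt^*$. Each scenario has at most one multiple root, so (A1)--(A3), (a), and (b) hold. The smallest root $y(t)$ jumps from $-\sqrt{\ox}$ to $2\sqrt{\ox}$ at $t=2\ox^{3/2}$, where the double root is $-\sqrt{\ox}$. By (M2), the total weight of $t^*$ at this scenario is $3\sqrt{\ox}$. At the other singular scenario it is zero. For the left endpoint $\oy$ of $\E_\Phi(\ox)$ we obtain
\[
D^*\E_\Phi(\ox,\oy)(1)=\Big\{\int\frac{y(t)}{y(t)^2-\ox}\,\mu(dt)-9\,\ox\,p\big(2\ox^{3/2}\big)\Big\}.
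\]
The right-hand side of \eqref{old} consists of the integral alone. Hence \eqref{old} fails whenever $p(2\ox^{3/2})>0$.
\end{example}

\section{Sensitivity analysis for stochastic constraint and variational systems}\label{sec:appl}

We first verify the standing assumptions for the solution maps of scenario problems. We then turn to systems in which the expectations of these maps appear.

\subsection{Scenario systems with ample noise}

The surjectivity assumption below is of the kind called {\em ample parameterization} by Dontchev and Rockafellar \cite{dr}. It may be supplied entirely by the noise, in which case it does not restrict the individual scenarios.

\begin{theorem}\label{ample}
Consider the constraint system
\[
\Phi(t,x):=\big\{y\in\R^m\;\big|\;g(t,x,y)\in K\big\},
\]
where $K\subseteq\R^l$ is closed and definable. Put $e:=\max\{0,\,m-\codim K\}$. Let $g\colon{\cal T}\times X\times\R^m\to\R^l$ be smooth of order $k$, where $(k,e)$ is admissible. Assume that $\Phi$ is locally bounded, that $\nabla_{(t,y)}g$ is surjective at every point of $\gph\Phi$, and that {\rm(A4)} holds. Then:
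\begin{itemize}
\item[\bf(i)] The probability $\mu\{t\mid\Phi(t,x)\ne\emptyset\}$ is locally Lipschitzian on $X$.
\item[\bf(ii)] If $\Phi$ has nonempty values, then $\E_\Phi$ is locally Lipschitzian on $X$. If moreover $p$ is continuous, then Theorems~{\rm\ref{exact}} and {\rm\ref{point}} apply at every $\ox\in X$, with
\begin{equation}\label{amplecod}
D^*\Phi(t,x,y)(y^*)=\big\{(\nabla_tg^\top\lambda,\nabla_xg^\top\lambda)\;\big|\;\lambda\in N(g;K),\ \nabla_yg^\top\lambda=-y^*\big\},
\end{equation}
where $g$ and its derivatives are evaluated at $(t,x,y)$.
\end{itemize}
\end{theorem}

\begin{proof}
Near a point of the graph, complete $g$ by $d+m-l$ linear functions of $(t,y)$ to a mapping $\Theta$ with invertible $\nabla_{(t,y)}\Theta$. The inverse function theorem gives a chart as in Definition~\ref{tame} with ${\cal M}=\R^n\times K\times\R^{d+m-l}$. Its slices have dimension $d+m-\codim K$, so (A2) holds.

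Normal cones transform under this change of coordinates according to \eqref{amplecod}. If $(0,x^*)\in D^*\Phi(t,x,y)(0)$, then $\nabla_{(t,y)}g^\top\lambda=0$. Hence $\lambda=0$ and $x^*=0$, which is (A3). The assertions now follow from Sections~\ref{sec:lip} and \ref{sec:leib}.
\end{proof}

For variational systems we have $e=0$, and the Leibniz rule becomes explicit. The assumption on $G$ below holds for the limiting normal cone mapping of any closed semialgebraic set \cite{dl}.

\begin{corollary}\label{ge}
Let $\Phi(t,x):=\{y\mid0\in F(t,x,y)+G(y)\}$, where $F$ is of class ${\cal C}^{1,1}$ and $G\colon\R^m\tto\R^m$ has a closed definable graph of dimension at most $m$. Assume that $\Phi$ is locally bounded with nonempty values, that $\nabla_tF$ is surjective on $\gph\Phi$, and that {\rm(A4)} holds. Then $\E_\Phi$ is locally Lipschitzian on $X$.

If $F(t,x,y)=f(x,y)-t$ and $p$ is continuous, then for each $y^*$ and almost every $x\in X$ we have
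\begin{equation}\label{envelope}
\nabla_xV(x,y^*)=-\int p(t)\,\nabla_xf\big(x,y(t)\big)^\top D_tv(dt,x,y^*)
\end{equation}
for every Borel selection $y(t)\in Y(t,x,y^*)$ defined on all of $T_0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{ample} with $g=(y,-F)$ and $K=\gph G$. In the additive case, \eqref{amplecod} gives $x^*=-\nabla_xf(x,y)^\top t^*$ for all coderivative elements. Then \eqref{envelope} follows from Theorem~\ref{exact}.
\end{proof}

Formula \eqref{envelope} is the classical envelope formula, with the Lagrange multiplier replaced by the measure $D_tv$.

\begin{example}\label{subdiff}
The stationary point maps of \cite[Section~7]{mp2} involve the integrand $\partial_z\varphi(t,x,z)$. Let $\varphi=\psi\circ a$, where $\psi$ is finite, convex, and semialgebraic, and where $a$ is of class ${\cal C}^{2,1}$ with surjective $\nabla_ta$. The set $\partial_z\varphi$ is the $w$-projection of the set of solutions $(\lambda,w)$ to
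\[
\big(a,\ \lambda,\ w-\nabla_za^\top\lambda\big)\in\gph\partial\psi\times\{0\}.
\]
Theorem~\ref{ample} applies with $e=0$ and the parameter $(x,z)$. Under (A4), the expected subdifferential is thus locally Lipschitzian, even if $\partial\psi$ is discontinuous.
\end{example}

For variational inequalities over compact sets we also have a global estimate that allows unbounded noise. Put $\|p\|_*:=\sum_Q\|p\|_{L^\infty(Q)}$, where $Q$ runs over the unit cubes of the integer lattice. This quantity is finite for every Gaussian density.

\begin{theorem}\label{vi}
Let $\Omega\subseteq\R^m$ be nonempty, compact, convex, and definable. For $f\colon\R^m\to\R^m$ and a probability density $p$ on $\R^m$, put
\[
\E(f):=\int\big\{y\in\Omega\;\big|\;t\in f(y)+N(y;\Omega)\big\}\,p(t)\,dt.
\]
For each $L>0$ there is a constant $C=C(\Omega,L)$ such that
\[
\haus\big(\E(f_1),\E(f_2)\big)\le C\,\|p\|_*\max_{y\in\Omega}\|f_1(y)-f_2(y)\|
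\]
whenever $\|p\|_*<\infty$ and the ${\cal C}^{1,1}$ norms of $f_1$ and $f_2$ are at most $L$.
\end{theorem}

\begin{proof}
The solution sets are nonempty by Brouwer's theorem. Fix $\|y^*\|\le1$, and let $v_1,v_2$ be the corresponding functions \eqref{v}. Put $r:=\max_\Omega\|f_1-f_2\|$. Since $\|p\|_*\ge1$ and $\Omega\subseteq\kappa\B$ for some $\kappa$, we may assume that $0<r\le1$. A solution for $f_2$ at $t$ is a solution for $f_1$ at some point of $t+r\I$. Thus $v_2\ge v_1^r$.

For a lattice cube $Q$ with center $a$, consider
\[
M_a:=\big\{(y,\eta,s)\;\big|\;y\in\Omega,\ a+\eta\in N(y;\Omega),\ \eta\in(L+2)\I,\ 0\le s\le2\kappa\big\}.
\]
These compact sets form a definable family in a fixed cube. Their dimension is at most $m+1$, by the Minty parameterization of $\gph N(\cdot;\Omega)$. Put $h(y,\eta,s):=(f_1(y)+\eta,\la y^*,y\ra+s)$. The set $(a,0)+h(M_a)$ lies in the epigraph of $v_1$ and contains its part over $Q+\I$ up to the height $\kappa$. As in the proof of \eqref{erosion}, Theorem~\ref{tube} gives $\int_Q(v_1-v_1^r)\,dt\le Cr$, with $C$ independent of $Q$ and $y^*$. Therefore $\int(v_1-v_2)p\,dt\le C\|p\|_*r$. We conclude by symmetry and \eqref{haus}.
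\end{proof}

\subsection{Well-posedness of the expected system}

Let now the parameter of the integrand be a pair $(x,z)$. Following \cite{mp2}, consider the stochastic variational system
\begin{equation}\label{S}
S(x):=\big\{z\;\big|\;0\in\E_\Phi(x,z)+G(x,z)\big\},
\end{equation}
where $G$ is any multifunction with closed graph. The constraint systems of \cite{mp2} are given by $\E_\Phi(x,z)\cap{\cal K}\ne\emptyset$ and $(x,z)\in{\cal O}$. They correspond to $G=-{\cal K}$ on ${\cal O}$ and $G=\emptyset$ elsewhere. The next result is the counterpart of the sensitivity theorems of \cite{mp2} for discontinuous integrands.

\begin{theorem}\label{system}
Let $(\ox,\oz)\in\gph S$. Assume {\rm(A1)--(A4)} at $(\ox,\oz)$ with a continuous density $p$. Put
\[
{\cal H}(y^*):=\bigcup_{\oy\in\E_\Phi(\ox,\oz)\cap(-G(\ox,\oz))}\Big[{\cal L}(\ox,\oz,\oy)(y^*)+D^*G(\ox,\oz,-\oy)(y^*)\Big],
\]
and suppose that $0\in{\cal H}(y^*)$ only for $y^*=0$. Then every $x^*\in D^*S(\ox,\oz)(z^*)$ satisfies $(x^*,-z^*)\in{\cal H}(y^*)$ for some $y^*$. Consequently:
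\begin{itemize}
\item[\bf(i)] $S$ is Lipschitz-like around $(\ox,\oz)$ if $(x^*,0)\in{\cal H}(y^*)$ always implies $x^*=0$.
\item[\bf(ii)] $S$ is metrically regular around $(\ox,\oz)$ if $(0,z^*)\in{\cal H}(y^*)$ always implies $z^*=0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, the mapping $\E_\Phi$ is Lipschitzian with compact values near $(\ox,\oz)$. Hence $\Psi:=\E_\Phi+G$ has locally closed graph, and the coderivative sum rule \cite[Theorem~10.41]{rw} applies. Together with Theorem~\ref{point}, it gives $D^*\Psi(\ox,\oz,0)(y^*)\subseteq{\cal H}(y^*)$.

The set $\gph S\times\{0\}$ is the intersection of $\gph\Psi$ with the subspace $\{y=0\}$. The assumption on ${\cal H}$ ensures the qualification condition of the intersection rule \cite[Theorem~6.42]{rw}. Thus $N((\ox,\oz);\gph S)\subseteq\bigcup_{y^*}{\cal H}(y^*)$, which is the first assertion. Assertions (i) and (ii) follow from the Mordukhovich criterion.
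\end{proof}

\section{Sharpness of the assumptions}\label{sec:sharp}

Condition \eqref{NT} cannot be dropped. Let $\Phi(t,x)=\{0,1\}$ if $t^2\le x$ and $\Phi(t,x)=\{0\}$ otherwise. This integrand is semialgebraic, but for the uniform distribution on $[-1,1]$ we have $\E_\Phi(x)=[0,\sqrt x]$ for $0\le x\le1$.

We now show that the smoothness threshold cannot be lowered. The construction is self-similar, in the manner of Whitney \cite{whitney} and Kaufman \cite{kaufman}.

\begin{theorem}\label{sharp}
Let $d\ge2$ and $e\ge0$ be integers, and let $1<k<e+2$.
\begin{itemize}
\item[\bf(i)] There are a tame multifunction $\Phi$ of type $(k,e)$ and a ${\cal C}^\infty$ density satisfying {\rm(A1)}, {\rm(A3)}, and {\rm(A4)} such that $\E_\Phi$ is not Lipschitz continuous around $\ox=0\in\R$.
\item[\bf(ii)] For $e=0$ and $d=3$, one can take for $\Phi$ the solution map of a variational inequality $t\in f(x,y)+N(y;\Omega)$, where $\Omega$ is a cube in $\R^3$ and $f$ is smooth of order $k$.
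\end{itemize}
\end{theorem}

\begin{proof}
Put $q:=e+2$ and choose $k'$ with $\max\{k,q/2\}<k'<q$. For a large integer $b$, put
\[
J:=b^q-1,\qquad\delta:=1/(2b),\qquad\rho:=\delta^{k'}.
\]
Then $J\rho\to\infty$ and $J\rho^2\to0$ as $b\to\infty$. Fix $b$ so large that $J\rho>1$ and that the planar annulus $\{1/2\le\|z\|\le1\}$ contains $J$ disjoint closed discs of radius $\rho$. Let $c_1,\ldots,c_J$ be their centers, and put $S_i(z):=c_i+\rho z$.

Divide $Q:=[0,1]^q$ into $b^q$ equal cubes. For $i\le J$, let $Q_i$ be the cube of side $\delta$ concentric with the $i$th of them, and let $\theta_i$ be the homothety of $Q$ onto $Q_i$. Define a ${\cal C}^\infty$ mapping $\phi\colon\R^q\to\R^2$, supported in the interiors of these cubes, as follows. On the $i$th cube, $\phi$ is $c_i$ times a bump function with values in $[0,1]$ that equals $1$ on $Q_i$. On the remaining cube, $\phi$ maps onto the disc $\frac14\B$.

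For a finite word $\omega$ in the letters $1,\ldots,J$, let $\theta_\omega$ and $S_\omega$ be the corresponding compositions. Put
\[
h_0:=\sum_\omega\rho^{|\omega|}\,\phi\circ\theta_\omega^{-1},\qquad A:=h_0(Q).
\]
The terms with $|\omega|=j$ have disjoint supports, and their sum has norm $\|\cdot\|_k$ at most $C(\rho\delta^{-k})^j$. Since $\rho\delta^{-k}<1$, the mapping $h_0$ is smooth of order $k$.

We have $h_0=S_i\circ h_0\circ\theta_i^{-1}$ on $Q_i$, and $h_0=\phi$ outside these cubes. The image of $\phi$ is the union of $\frac14\B$ and finitely many segments. Iterating and using $J\rho^2<1$, we see that $A$ agrees up to a null set with the union of the disjoint discs $S_\omega(\frac14\B)$. None of these discs meets any of the collars $S_\omega(\{1/4<\|z\|<1/2\})$.

Put $A_x:=A\cup(A+(x,0))$ and $x_j:=\rho^j/5$. After a shift by $(x_j,0)$, each of the $J^j$ discs with $|\omega|=j$ covers a fixed fraction of its own collar. These collars are disjoint. Hence, for some $c'>0$,
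\begin{equation}\label{blow}
\frac{|A_{x_j}|-|A_0|}{x_j}\ge c'(J\rho)^j\to\infty.
\end{equation}
Let $\mu$ have a compactly supported ${\cal C}^\infty$ density on $\R^2$ that is a positive constant on $2\B$. By \eqref{blow}, the function $x\mapsto\mu(A_x)$ is not Lipschitz continuous around $0$.

Take a translate $Q'=Q+w_0$ disjoint from $Q$. Take a ${\cal C}^\infty$ function $\beta$ that equals $0$ near $Q$ and $1$ near $Q'$. The mapping
\[
h(x,w):=h_0(w)+h_0(w-w_0)+\big(x\beta(w),0\big)
\]
is smooth of order $k$, and $h(x,Q\cup Q')=A_x$. Consider the system $\big(w,\,t-h(x,w)\big)\in(Q\cup Q')\times\{0\}$ with the unknown $w$. As in the proof of Theorem~\ref{ample}, its solution map is tame of type $(k,e)$ and satisfies \eqref{NT}. Its probability of solvability is $\mu(A_x)$. The associated mapping $\widetilde\Phi$ from the proof of Corollary~\ref{prob} therefore gives (i) for $d=2$. For $d>2$, add independent noise coordinates on which the system does not depend.

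To prove (ii), let $q=2$. Choose a ${\cal C}^\infty$ function $\chi\colon\R^2\to[0,1]$ that equals $1$ on $Q\cup Q'$ and has compact support in the set $\{\beta\in\{0,1\}\}$. Since $0\in A$, we have $h(x,w)\in A_x$ whenever $\chi(w)>0$. For $y=(w,y_3)$, put
\[
f(x,y):=\big(h(x,w),\,y_3-\chi(w)\big).
\]
Let $\Omega:=[-R,R]^3$, where $R>2$ and the support of $\chi$ lies in $(-R,R)^2$. Let $t=(t',t_3)$, where $t'$ has law $\mu$ and $t_3$ is independent of $t'$ with a ${\cal C}^\infty$ density supported in $[-1,1]$.

For $|t_3|\le1$, a point $y$ is a solution exactly when $y_3=t_3+\chi(w)$ and $t'\in h(x,w)+N(w;[-R,R]^2)$. The latter problem is always solvable. It has a solution with $\chi(w)=1$ if $t'\in A_x$. Otherwise all its solutions satisfy $\chi(w)=0$. Hence the maximum of $y_3$ over $\E_\Phi(x)$ equals $\mu(A_x)$ plus a constant, which proves (ii).
\end{proof}

Our last example shows that Theorem~\ref{main} cannot be obtained by integrating Hausdorff distances between the scenario solution sets, even for ${\cal C}^\infty$ data.

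\begin{example}\label{mean}
Choose disjoint intervals $I_j\subseteq[0,2]$ of length $j^{-2}$ for $j\ge1$. For $1\le i\le j^2$, mark the $2^{i-1}$ points of $I_j$ whose distance from its left endpoint is an odd multiple of $2^{-i}|I_j|$. At each marked point, center a nonnegative smooth bump of support radius $2^{-j^2-2}|I_j|$. Choose distinct heights in $(0,1)$ that decrease with $i$ within each $I_j$. Make them so small that the sum of all the bumps is of class ${\cal C}^\infty$. Add a nondecreasing ${\cal C}^\infty$ function that vanishes on $[0,2]$ and tends to $\pm\infty$ at $\pm\infty$. Call the result $f$, and put $\Phi(t,x):=\{y\mid f(y)=t+x\}$.

By Corollary~\ref{ge}, the mapping $\E_\Phi$ is locally Lipschitzian for the uniform distribution on $[0,1]$. On the other hand, consider a bump with indices $i,j$ and height $\eta$. Let $x>0$ be small and $\eta-x<t<\eta$. The set $\Phi(t,0)$ meets the support of this bump, while $\Phi(t,x)$ meets $I_j$ only in the supports of higher bumps. So the Hausdorff distance between the two sets is at least $2^{-i-1}|I_j|$. Summing over any finite collection of bumps, we get
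\[
\liminf_{x\downarrow0}\frac1x\int_0^1\haus\big(\Phi(t,x),\Phi(t,0)\big)\,dt\ge\sum_{j\ge1}\sum_{i=1}^{j^2}2^{i-1}2^{-i-1}j^{-2}=\infty.
\]
\end{example}

\end{document}
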